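# When do forward and backward Bregman projections agree?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Legendre function $f$ induces two projections onto a closed convex set: Bregman's backward projection, and the forward projection of Bauschke and Noll. We call a set *two-sided* if the two agree at every starting point. For the energy all closed convex sets are two-sided, and for a separable function all boxes are.

We show that any more complicated two-sided polytope constrains the function severely. Let $f$ be real-analytic with positive definite Hessian, and let $\operatorname{dom}f^*$ be open. Suppose that one polytope in $\operatorname{int}\operatorname{dom}f$, of dimension at least two and not affinely a Cartesian product, is two-sided. Then, on the affine hull of the polytope and up to affine changes, $f$ is one of four functions: the energy, the entropy, the multinomial entropy, or the negative multinomial entropy. In the last three cases the polytope is a generalized polymatroid. For full-dimensional polytopes these conditions are also sufficient. Analyticity can be weakened to $C^2$ if all translates of the polytope that meet $\operatorname{int}\operatorname{dom}f$ are two-sided. We also determine the compact two-sided sets of positive semidefinite matrices for the von Neumann entropy.

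*2020 Mathematics Subject Classification.* Primary 90C25; Secondary 52A41, 52B40, 39B22.

*Key words.* Bregman distance, Bregman projection, forward projection, generalized polymatroid, Legendre function, sunny retraction, von Neumann entropy.

## 1 Introduction

Projection methods look for a common point of closed convex sets by moving the current point to one set at a time. Bregman [6] measured such a move by

$$D_f(x,y)=f(x)-f(y)-\langle f'(y),x-y\rangle ,$$

where $f$ is a suitable convex function. As $D_f$ need not be symmetric, a point $x$ can be sent to a set $S$ in two ways:

$$\overleftarrow P_S(x)=\operatorname*{argmin}_{y\in S}D_f(y,x),\qquad \overrightarrow P_S(x)=\operatorname*{argmin}_{y\in S}D_f(x,y).$$

The first is Bregman's *backward projection*. The second is the *forward projection* of Bauschke and Noll [5]. To show that it is a new notion, they give Reid's proof that the reversed Kullback–Leibler divergence is not a Bregman distance [5, Proposition 3.3].

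An algorithm, however, only sees the projections, and these can agree when the distances do not. For the entropy and the hyperplane $\sum_jx_j=1$, both projections normalize $x$. We call such a set *two-sided*. If all constraints are two-sided, then the methods of [5] and [6] generate the same sequence. If one of two constraints is two-sided, then either method becomes the alternating minimization scheme of Csiszár and Tusnády [7]. This observation underlies the analysis of inconsistent matrix scaling in [10, 11].

*Our goal is to find out which functions have two-sided polytopes, and what these polytopes are.*

Products carry little information, since a box is two-sided for every separable function. So we consider polytopes of dimension $m\ge2$ that are not products. Suppose $f$ is real-analytic, satisfies the standing assumptions of Section 2, and has one such two-sided polytope in $\operatorname{int}\operatorname{dom}f$. We prove that its restriction to the affine hull of the polytope is then affinely equivalent to one of

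$$\tfrac12\|t\|^2,\qquad \sum_it_i\ln t_i,\qquad \sum_it_i\ln t_i+(1-\sigma)\ln(1-\sigma),\qquad \sum_it_i\ln t_i-(1+\sigma)\ln(1+\sigma),$$

where $\sigma=t_1+\dots+t_m$. In the plane, a single triangle thus forces $f$ to be one of four functions.

Two lines of earlier work are close to this result. First, many separable convex objectives are known to share a minimizer over a polymatroidal set; see Veinott [20], Huber and Strassen [12], Fujishige [8] and Tamir [19]. This explains why such sets are two-sided for the entropy. Converse statements appear in [12, 13, 14] and, more recently, in the work of Schoot Uiterkamp [18]. Those results fix the coordinates and a family of objectives, and then describe the sets. Here the function is unknown and need not be separable, and the coordinates are part of the conclusion.

Second, when $f^*$ is a cumulant function, two-sided affine subspaces are closely related to the *cuts* of an exponential family [3]. Bar-Lev et al. [2] classified the natural exponential families in which every coordinate is a cut, and our four functions correspond to types on their list. We assume no representation of $f^*$ by a measure, and our polytope may have any codimension.

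Section 2 fixes the setting. In Section 3 we reduce two-sidedness to a property of edge directions, and we solve the functional equation that arises when such directions are linearly dependent. The classification is proved in Section 4. Section 5 goes beyond polytopes for the von Neumann entropy.

## 2 Assumptions and some facts

### The standing assumptions

Throughout, $X$ is a Euclidean space of dimension $J\ge2$, and

$$\boxed{f:X\to\left]-\infty,+\infty\right],\qquad U:=\operatorname{int}\operatorname{dom}f}$$

satisfy:

**B1** $f$ is a closed convex function of Legendre type;

**B2** $f''$ exists and is continuous and positive definite on $U$;

**B3** $\operatorname{dom}f^*$ is open.

**Remark 2.1.** The assumptions **A1**–**A5** of [5] imply **B1**–**B3**. In view of [5, Remark 2.1], only definiteness needs checking. Suppose $f''(y)v=0$ and $y+v\in U$. Then $y$ is a stationary point of the convex function $D_f(y+v,\cdot)$, whose only minimizer is $y+v$. Hence $v=0$. Unlike [5], we do not require $D_f$ to be convex in its second variable.

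**Example 2.2 (The four models).** On $\mathbb R^m$, with $\sigma=\sum_it_i$, the *model functions* are the **energy** $\frac12\|t\|^2$ and

$$\varphi_\varepsilon(t)=\sum_{i=1}^mt_i\ln t_i+\varepsilon(1-\varepsilon\sigma)\ln(1-\varepsilon\sigma),\qquad\varepsilon\in\{0,1,-1\},$$

with domain $\{t\ge0:\varepsilon\sigma\le1\}$. These are the **entropy**, the **multinomial entropy** and the **negative multinomial entropy**. Their conjugates are $\sum_ie^{p_i-1}$, $\ln(1+\sum_ie^{p_i})$ and $-\ln(1-\sum_ie^{p_i})$. All four models satisfy **B1**–**B3**.

### The two projections

We write $N_S(y)$ for the normal cone of $S$ at $y$.

**Fact 2.3.** Suppose $S$ is closed and convex, $S\cap U\neq\emptyset$, and $x\in U$.

(i) $\overleftarrow P_S(x)$ is the unique $y\in S\cap U$ with
$$f'(x)-f'(y)\in N_S(y).\tag{1}$$

(ii) The sublevel sets of $D_f(x,\cdot)$ are compact subsets of $U$. The set $\overrightarrow P_S(x)$ of minimizers over $S\cap U$ is nonempty, and each of its points $y$ satisfies
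$$f''(y)(x-y)\in N_S(y).\tag{2}$$
If $D_f(x,\cdot)$ is convex, then (2) characterizes these points.

*Proof.* (i) is [4, Theorem 3.12 and Proposition 3.16].

(ii): With $p=f'(y)$ we have $D_f(x,y)=f(x)+f^*(p)-\langle p,x\rangle$. This has compact sublevel sets in $p$, because $x\in U$ [17, Corollary 14.2.2]. By **B3** and [17, Theorem 26.5], $f'$ is a homeomorphism of $U$ onto $\operatorname{dom}f^*$. Finally, (2) is the first-order optimality condition, as in [5, Lemma 3.6]. ☐

**Definition 2.4.** A closed convex set $S$ meeting $U$ is *two-sided* if $\overrightarrow P_S(x)=\{\overleftarrow P_S(x)\}$ for all $x\in U$. A map $P:U\to S\cap U$ is *sunny* if, for each $x\in U$, it is constant on the segment $[x,Px]$.

### Polytopes

A polytope is *irreducible* if it is not affinely isomorphic to a product of two polytopes of positive dimension. An *edge direction* is a nonzero vector parallel to an edge. A polytope in $\mathbb R^m$ is a *generalized polymatroid* if each edge is parallel to some $e_i$ or $e_i-e_j$. By a theorem of Tomizawa, this agrees with the usual definition through submodular functions; see [9].

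**Lemma 2.5.** The edge directions of an irreducible polytope $S$ cannot be divided into two nonempty classes whose spans meet only in $0$.

*Proof.* Suppose they can, with spans $X_1$ and $X_2$. After a translation, $S\subseteq X_1\oplus X_2$. The tangent cone $T_v$ at a vertex $v$ is generated by edge directions, so it is a product with respect to this decomposition. Hence so is $S=\bigcap_v(v+T_v)$. ☐

## 3 Roots

For $w\in X$, set
$$u_w(x):=\langle f'(x),w\rangle .$$
The gradient of $u_w$ is $f''(x)w$. Thus $u_w$ is constant only if $w=0$, and the linear map $w\mapsto u_w$ is injective modulo constants. Once $w\ne0$ is fixed, we write
$$H_y:=\{z\in X:\langle f''(y)w,z-y\rangle=0\}$$
for the tangent hyperplane at $y$ to the level set of $u_w$.

**Definition 3.1 (Root).** Let $V\subseteq U$ be open and convex. A vector $w\neq0$ is a *root on $V$* if
$$\operatorname{sign}\langle f'(x)-f'(y),w\rangle=\operatorname{sign}\langle f''(y)(x-y),w\rangle\qquad\forall x,y\in V,$$
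where signs lie in $\{-1,0,1\}$. A root on $U$ is simply called a *root*.

**Lemma 3.2.** A vector $w\ne0$ is a root if and only if $u_w$ is constant on $H_y\cap U$ for every $y\in U$.

*Proof.* Necessity is clear. For sufficiency, let $\psi(r)=u_w(y+r(x-y))$ on $[0,1]$. If $\psi'(r)=0$ for some $r$, then $[x,y]\subseteq H_{y+r(x-y)}$ and $\psi$ is constant. Otherwise $\psi'$ has constant sign. In both cases $\psi(1)-\psi(0)$ has the sign of $\psi'(0)$. ☐

### Roots and edges

We shall work under either of two hypotheses on a polytope $S$ that meets $U$:

**(a)** $f$ is real-analytic on $U$, every edge of $S$ meets $U$, and $S$ is two-sided;

**(b)** every translate of $S$ that meets $U$ is two-sided.

**Proposition 3.3 (Edge criterion).** Suppose $S$ is a polytope meeting $U$.

(i) If all edge directions of $S$ are roots, then $S$ is two-sided and $\overleftarrow P_S$ is sunny.

(ii) Under (a) or (b), all edge directions of $S$ are roots. This remains true if "is two-sided" is replaced by "has a sunny backward projection".

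*Proof.* (i): The tangent cone at $y\in S$ is the sum of the direction space of the smallest face containing $y$ and the tangent cone at a vertex of that face. So it is generated by edge directions, and $N_S(y)$ is defined by inequalities $\langle\cdot,w\rangle\le0$ with $w$ a root. Thus (1) and (2) are equivalent, and $S$ is two-sided by Fact 2.3. Moreover, (2) persists when $x$ moves along the segment towards $y$.

(ii): For a two-sided set, (1) implies (2). The same is true if the backward projection is sunny: replace $x$ by $y+r(x-y)$ in (1), divide by $r$, and let $r\downarrow0$.

Let $e$ be an edge with direction $w$, and let $N$ be the normal cone at the points of $\operatorname{ri}e$. The span of $N$ is $w^\perp$. The $C^1$ diffeomorphism $f'$ maps each level set $M$ of $u_w$ onto a hyperplane section of $\operatorname{dom}f^*$. Hence $M$ is a connected $C^1$ hypersurface. Since (1) implies (2), every $y\in M\cap\operatorname{ri}e$ satisfies
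$$M(y):=\{x\in M:f'(x)\in f'(y)+\operatorname{ri}N\}\subseteq H_y.\tag{3}$$
The set $M(y)$ is nonempty and open in $M$. By (3), it is also open in $H_y$.

Assume (b). Translating $S$ gives (3) for every $y\in M$. The sets $M(y)$ cover $M$: given $z\in M$, take $f'(y)=f'(z)-a$ with $a\in\operatorname{ri}N$ small. So the tangent hyperplane of $M$ is locally constant, hence equal to a fixed $H$. Being open and closed in $H\cap U$, the set $M$ equals $H\cap U$. Now apply Lemma 3.2.

Assume (a). By (3) and analyticity, $u_w$ is constant on $H_y\cap U$ for each $y\in U\cap\operatorname{ri}e$. It follows that $H_x=H_y$ for $x\in H_y\cap U$. These sets cover a neighbourhood of any $y_1\in U\cap\operatorname{ri}e$. Indeed, for $x$ near $y_1$, the function $y\mapsto\langle f''(y)w,x-y\rangle$ changes sign on $U\cap\operatorname{ri}e$. Now put
$$\pi(x,v):=x+v-\frac{\langle f''(x)w,v\rangle}{\langle f''(x)w,w\rangle}\,w,$$
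so that $\pi(x,X)=H_x$. The open set $\{(x,v)\in U\times X:\pi(x,v)\in U\}$ is connected, since its sections over $U$ are convex and contain $0$. On it, the analytic function $u_w(\pi(x,v))-u_w(x)$ vanishes for all $x$ near $y_1$. It therefore vanishes identically, and Lemma 3.2 applies. ☐

### Linearly dependent roots

**Definition 3.4.** A nonconstant function on an open convex set is *elementary* if it has one of the forms
$$\tilde\ell/\ell\quad(\ell>0),\qquad\qquad\kappa\ln(\tilde\ell/\ell)\quad(\ell,\tilde\ell>0),$$
with $\ell,\tilde\ell$ affine and $\kappa\in\mathbb R$.

**Remark 3.5.** If $u_w$ is elementary on $V$, then $w$ is a root on $V$. Indeed, $q=\tilde\ell/\ell$ satisfies $\ell(x)\big(q(x)-q(y)\big)=\ell(y)\langle q'(y),x-y\rangle$. This gives the sign condition for $q$, and hence for $\kappa\ln q$.

The converse fails: $e_1$ is a root of every separable function. It does hold for roots that take part in a linear relation, and this is the heart of the paper.

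**Lemma 3.6 (Key lemma).** Suppose $k\ge3$ and $w_1,\dots,w_k$ are roots with sum $0$, any $k-1$ of which are linearly independent. Then every $u_i:=u_{w_i}$ is elementary on $U$.

*Proof.* We first prove a local statement by induction on $k$:

$(*)$ If such vectors are roots on an open convex set $V\subseteq U$, and $x_0\in V$, then all $u_i$ are elementary near $x_0$.

Put $G_{ij}(x):=\langle f''(x)w_i,w_j\rangle$ and $\tau_i:=u_i(x_0)$. Each level set of $u_i$ in $V$ is a hyperplane section of $V$. Let $A_i(\tau)$ be the affine function on $X$ that vanishes on $\{x\in V:u_i(x)=\tau\}$ and has slope $1$ in the direction $w_i$. Thus
$$G_{ii}(x)\,A_i(u_i(x))=\langle f''(x)w_i,\,\cdot-x\rangle\qquad(x\in V).\tag{4}$$
Moving $x$ in the direction $w_i$ shows that $A_i$ is continuous. Let $\theta_{ij}(\tau)$ be the slope of $A_i(\tau)$ in the direction $w_j$. From (4) we obtain
$$\sum_{i=1}^kG_{ii}\,A_i(u_i)=0,\qquad G_{ii}\,\theta_{ij}(u_i)=G_{ij}=G_{jj}\,\theta_{ji}(u_j).\tag{5}$$
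At each point of $V$, the first equation is an identity between affine functions.

`Claim 1`: The graph joining $i\ne j$ when $G_{ij}(x_0)\neq0$ is connected.

Otherwise, let $I$ be a component and $w=\sum_{i\in I}w_i=-\sum_{j\notin I}w_j$. Then $w\ne0$ and $\langle f''(x_0)w,w\rangle=0$, contrary to **B2**.

Choose a spanning tree, and relabel so that $1$ and $k$ are leaves. Their neighbours $i$ and $j$, which may coincide, lie in $\{2,\dots,k-1\}$. Near $\tau_1$ and $\tau_k$, respectively, define
$$B_1:=A_1/\theta_{1i},\qquad B_k:=A_k/\theta_{kj}.$$

`Claim 2`: There are an affine function $\ell$ and a number $\mu_0\neq0$ such that, for small $s$,
$$B_k(\tau_k-s)-B_k(\tau_k)=\mu_0\big(B_1(\tau_1+s)-B_1(\tau_1)\big)=h(s)\,\ell,$$
where $h(s)=s$, or $h(s)=e^{cs}-1$ with $c\neq0$.

The first equation in (5) reads
$$G_{1i}B_1(u_1)+G_{kj}B_k(u_k)+\sum_{l=2}^{k-1}G_{ll}A_l(u_l)=0.$$
The tree remains connected after the leaves $1$ and $k$ are deleted. Apply the second equation in (5) along its edges, together with $G_{1i}=G_{ii}\theta_{i1}(u_i)$ and $G_{kj}=G_{jj}\theta_{jk}(u_j)$. We find that, near $x_0$, all ratios of the coefficients $G_{1i},G_{kj},G_{22},\dots,G_{k-1,k-1}$ are continuous nonvanishing functions of $u_2,\dots,u_{k-1}$ alone. Dividing by $G_{kj}$ gives
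$$B_k(u_k)=\mu(u_2,\dots,u_{k-1})\,B_1(u_1)+R(u_2,\dots,u_{k-1}),\qquad\mu\neq0.$$

The gradients of $u_1,\dots,u_{k-1}$ are independent. So for small $s,t$ we may prescribe $u_1=\tau_1+s$, $u_2=\tau_2+t$, and $u_l=\tau_l$ for $2<l<k$. Then $u_k=\tau_k-s-t$. Write $\mu_t$ for the corresponding value of $\mu$, and put $F(s):=B_k(\tau_k-s)-B_k(\tau_k)$. Subtracting the case $s=0$ yields
$$F(s+t)-F(t)=\mu_t\big(B_1(\tau_1+s)-B_1(\tau_1)\big).$$
The case $t=0$ is the first equality of the claim. With $\rho(t):=\mu_t/\mu_0$, it follows that
$$F(s+t)=F(t)+\rho(t)F(s).$$
Note that $F(s)\ne0$ for $s\neq0$, because distinct level sets of $u_k$ lie in distinct hyperplanes.

This equation has a classical solution; see [1]. Interchanging $s$ and $t$ gives $(\rho(t)-1)F(s)=(\rho(s)-1)F(t)$. If $\rho\equiv1$, then $F$ is continuous and locally additive, so $F(s)=s\ell$. Otherwise $F=(\rho-1)\ell$ for some $\ell\ne0$. Substituting gives $\rho(s+t)=\rho(s)\rho(t)$, whence $\rho(s)=e^{cs}$ near $0$, with $c\neq0$.

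`Claim 3`: $u_1$, $u_k$ and $u_1+u_k$ are elementary near $x_0$.

The affine functions $B_1(u_1(x))$ and $B_k(u_k(x))$ vanish at $x$. By `Claim 2`,
$$h(u_1(x)-\tau_1)\,\ell(x)=-\mu_0B_1(\tau_1)(x),\qquad h(\tau_k-u_k(x))\,\ell(x)=-B_k(\tau_k)(x).$$
The right-hand sides have nonzero gradients and $h(0)=0$, so $\ell(x_0)\neq0$. If $h(s)=s$, then $u_1$ and $u_k$ are quotients of affine functions with the common denominator $\ell$, and so is their sum. Otherwise $e^{cu_1}=\ell_1/\ell$ and $e^{-cu_k}=\ell_k/\ell$ with $\ell_1,\ell_k$ affine, and $e^{c(u_1+u_k)}=\ell_1/\ell_k$. Changing all signs if necessary makes the denominators positive near $x_0$.

`Conclusion`: If $k=3$, then $u_2=-(u_1+u_3)$ and $(*)$ holds. If $k>3$, then $w_1+w_k$ is a root on a ball around $x_0$, by Remark 3.5. The induction hypothesis applies to $w_1+w_k,w_2,\dots,w_{k-1}$ and gives $(*)$.

By $(*)$, each $u_i$ is real-analytic on $U$. Hence a local identity $\ell u_i=\tilde\ell$ or $\ell e^{u_i/\kappa}=\tilde\ell$ holds throughout $U$. If $\ell$ had a zero in $U$, then $\tilde\ell$ would vanish on the hyperplane $\{\ell=0\}$. It would then be a multiple of $\ell$, although $u_i$ is nowhere locally constant. Thus $\ell>0$ on $U$, and in the logarithmic case also $\tilde\ell>0$. ☐

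**Remark 3.7.** In the language of web geometry, the level sets of the $u_i$ form a linear web with the abelian relation $\sum_iu_i=0$. The theorem of Graf and Sauer and the converse of Abel's theorem attach algebraic curves to such webs [16]. In general these produce non-elementary solutions, such as elliptic integrals. Here they are excluded by the symmetry $G_{ij}=G_{ji}$.

Let $\mathcal L$ be a set of representatives, up to positive factors, of the affine functions that are positive on $U$. For $\ell\in\mathcal L$, let $\mathcal V_\ell$ be the space of all $\tilde\ell/\ell$ with $\tilde\ell$ affine. Let $\mathcal V_{\ln}$ be the span of the constants and the functions $\ln\ell$.

**Lemma 3.8.** Suppose a finite sum $\sum_{\ell\in\mathcal L}(q_\ell+\kappa_\ell\ln\ell)$, with $q_\ell\in\mathcal V_\ell$, is constant on $U$. Then every $q_\ell$ is constant, and $\kappa_\ell=0$ whenever $\ell$ is nonconstant. In particular, the sum of $\mathcal V_{\ln}$ and the spaces $\mathcal V_\ell$ is direct modulo constants.

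*Proof.* The gradient of the sum is a rational map, and it vanishes identically. Fix a nonconstant $\ell$ and write $q_\ell=\tilde\ell/\ell$. At a generic point of $\{\ell=0\}$, the terms with other indices are regular. The absence of a double pole forces $\tilde\ell$ to vanish on this hyperplane, so $q_\ell$ is constant. The absence of a simple pole then gives $\kappa_\ell=0$. Only the term with constant $\ell$ remains, and it must be constant too. ☐

## 4 Main result

**Theorem 4.1.** Let $f$ satisfy **B1**–**B3**. Let $S$ be an irreducible polytope of dimension $m\ge2$ that meets $U$, and assume (a) or (b). Then there are an affine bijection $t:\operatorname{aff}S\to\mathbb R^m$, a number $c>0$ and a model function $\varphi$ such that:

(i) $t(U\cap\operatorname{aff}S)=\operatorname{int}\operatorname{dom}\varphi$, and $f-c\,\varphi\circ t$ is affine on $U\cap\operatorname{aff}S$;

(ii) $\varphi$ is the energy, or $t(S)$ is a generalized polymatroid.

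Conversely, if $m=J$ and (i) and (ii) hold, then every translate of $S$ that meets $U$ is two-sided.

*Proof.* Let $X_0$ be the direction space of $\operatorname{aff}S$. Let $E$ contain one edge direction from each parallel class. Then $E$ spans $X_0$ and, by Proposition 3.3, consists of roots.

`Claim 1`: The functions $u_w$, $w\in E$, are elementary. Either all of them lie in a single $\mathcal V_\ell$, or all are logarithmic.

By Lemma 2.5, each $w\in E$ lies in the span of the others. So it belongs to a minimal dependent subset of $E$, which has at least three elements. After rescaling these elements, Lemma 3.6 shows that $u_w$ is elementary. Now sort $E$ according to the summand of Lemma 3.8 that contains $u_w$. Since $w\mapsto u_w$ is injective modulo constants, the spans of the classes are independent. By Lemma 2.5, there is only one class.

`Claim 2`: In the first case, $f$ is a quadratic polynomial on $U\cap\operatorname{aff}S$.

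By linearity, $\ell u_w$ is affine for every $w\in X_0$. Take independent $v,w\in X_0$. Since $\partial_vu_w=\partial_wu_v$, the function
$$(\partial_v\ell)\,u_w-(\partial_w\ell)\,u_v=\partial_v(\ell u_w)-\partial_w(\ell u_v)$$
is constant. Therefore $(\partial_v\ell)w-(\partial_w\ell)v=0$, and so $\partial_v\ell=0$. As $m\ge2$, this holds for every $v\in X_0$. Hence $\ell$ is constant on $\operatorname{aff}S$, and every $u_w$ with $w\in X_0$ is affine there. This proves the claim. By **B2**, suitable coordinates turn the quadratic part into the energy.

`Claim 3`: In the second case, there are distinct $\ell_0,\dots,\ell_m\in\mathcal L$ and an isomorphism $\Lambda$ of $X_0$ onto $\{z\in\mathbb R^{m+1}:\sum_iz_i=0\}$ such that
$$u_w=\sum_{i=0}^m\Lambda_i(w)\ln\ell_i+\text{const}\qquad(w\in X_0).\tag{6}$$
Moreover, $\Lambda$ maps each edge direction to a multiple of some $e_i-e_j$.

Let $\ell_0,\dots,\ell_n$ be the members of $\mathcal L$ that occur. For $w\in E$ we have $u_w=\kappa(\ln\ell_i-\ln\ell_j)+\text{const}$, and we join $i$ to $j$. By Lemma 3.8, the map $z\mapsto\sum_iz_i\ln\ell_i$ is injective modulo constants on vectors with sum zero, since at most one $\ell_i$ is constant. Thus $w\mapsto\kappa(e_i-e_j)$ extends to an injective linear map $\Lambda$ on $X_0$. The graph is connected by Lemma 2.5. So the range of $\Lambda$ consists of all vectors with sum zero, and $n=m$.

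`Claim 4`: In the second case, there are $c$, $\varepsilon$ and $t$ such that $f-c\,\varphi_\varepsilon\circ t$ is affine on $U\cap\operatorname{aff}S$ and $t(S)$ is a generalized polymatroid.

Inserting (6) into $\partial_vu_w=\partial_wu_v$ gives
$$\sum_{i=0}^m\frac{\Lambda_i(w)\,\partial_v\ell_i-\Lambda_i(v)\,\partial_w\ell_i}{\ell_i}=0\quad\text{on }U\qquad(v,w\in X_0).$$
The functions $1/\ell_i$ are linearly independent by Lemma 3.8, so every numerator vanishes. Hence there are numbers $\gamma_i$ with $\partial_v\ell_i=\gamma_i\Lambda_i(v)$ for $v\in X_0$, and
$$\langle f''(x)w,w\rangle=\sum_{i=0}^m\frac{\gamma_i\,\Lambda_i(w)^2}{\ell_i(x)}\qquad(w\in X_0).$$
The choice $\Lambda(w)=e_i-e_j$ shows that at most one $\gamma_i$ is nonpositive. Relabel so that $\gamma_1,\dots,\gamma_m>0$.

For $c>0$, the functions $t_i:=\ell_i/(c\gamma_i)$, $1\le i\le m$, are affine coordinates on $\operatorname{aff}S$, with linear parts $\Lambda_i/c$. Since $\Lambda_0=-\sum_{i\ge1}\Lambda_i$, we have $\ell_0=\beta-c\gamma_0\sigma$ on $\operatorname{aff}S$, where $\beta$ does not depend on $c$. Equation (6) becomes
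$$\frac{\partial f}{\partial t_i}=c\ln\frac{t_i}{\beta-c\gamma_0\sigma}+\text{const}.$$
The second derivative of $f$ at the point $t$ in the direction $t$ equals $c\sigma\beta/\ell_0$. It is positive, so $\beta>0$. Choose $c$ such that $\varepsilon:=c\gamma_0/\beta$ lies in $\{0,1,-1\}$. Then the gradients of $f$ and $c\varphi_\varepsilon$ in these coordinates differ by a constant. By `Claim 3`, each edge of $t(S)$ is parallel to some $e_i$ or $e_i-e_j$.

`Claim 5`: In both cases, $t(U\cap\operatorname{aff}S)=\operatorname{int}\operatorname{dom}\varphi$.

The inclusion "$\subseteq$" is trivial for the energy. Otherwise it follows from the positivity of the $\ell_i$. If it were strict, some $z\in\operatorname{aff}S\cap\operatorname{bdry}U$ would satisfy $t(z)\in\operatorname{int}\operatorname{dom}\varphi$. The derivative of $f$ along a segment from $U\cap\operatorname{aff}S$ to $z$ would then stay bounded. This contradicts essential smoothness [17, Lemma 26.2].

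`Conclusion`: We have proved (i) and (ii). For the converse, note that roots are preserved by affine changes of coordinates, by positive scaling of $f$, and by adding affine functions. Every nonzero vector is a root of the energy. For $\varphi_\varepsilon$, the derivatives along $e_i$ and $e_i-e_j$ are $\ln\big(t_i/(1-\varepsilon\sigma)\big)+\text{const}$ and $\ln(t_i/t_j)$, which are elementary. Remark 3.5 and Proposition 3.3(i) finish the proof. ☐

**Corollary 4.2.** Suppose $f$ satisfies **B1**–**B3** and is real-analytic on $U$, and some irreducible $J$-dimensional polytope $S\subseteq U$ is two-sided.

(i) $U$ is the whole space, a translated open simplicial cone, or an open simplex.

(ii) If $S$ has more than $J(J+1)/2$ pairwise nonparallel edges, then $f$ is quadratic.

(iii) If $f$ satisfies **A1**–**A5** of [5], then its model is the energy, the entropy or the multinomial entropy. All three occur.

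*Proof.* (i) and (ii) are immediate from Theorem 4.1.

(iii): For $f=\varphi_{-1}$, the derivative of $r\mapsto D_f(t,t+re_1)$ is $r\big(\frac1{t_1+r}-\frac1{1+\sigma+r}\big)$. It is positive for $r>0$ and tends to $0$ as $r\to\infty$. So $D_f(t,\cdot)$ is not convex. The energy and the entropy satisfy **A1**–**A5** by [5, Example 2.2]. So does $\varphi_1$, which is the restriction of the entropy in $J+1$ variables to a hyperplane. ☐

**Remark 4.3.**

(i) Every forward projection in the setting of [5] is sunny, by (2). In view of Proposition 3.3, Theorem 4.1 therefore also applies when $\overleftarrow P_S$ coincides on $U$ with the forward projection induced by *another* function satisfying **A1**–**A5**. This is a counterpart, for projections, of Reid's result on distances.

(ii) The proof uses (a) or (b) only to know that the edge directions are roots. So for a reducible polytope it applies to each irreducible factor of dimension at least two, translated to meet $U$.

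(iii) The Fermi–Dirac entropy, the third example of [5], has $f''(x)^{-1}=\operatorname{diag}\big(x_j(1-x_j)\big)$. Suppose $w_1w_2\neq0$. The vector $x_1(1-x_1)e_1/w_1-x_2(1-x_2)e_2/w_2$ is parallel to $H_x$. The second derivative of $u_w$ along it is $(2x_1-1)/w_1+(2x_2-1)/w_2$, which is not identically zero. Hence all roots are parallel to the axes, and the two-sided polytopes in $U$ are exactly the boxes.

(iv) Analyticity in (a) cannot be weakened to $C^\infty$. Let $S$ be full-dimensional, and add to the energy a small smooth bump supported in $\operatorname{int}S$. For $x\notin S$, each of (1) and (2) holds only at the orthogonal projection of $x$. So $S$ is two-sided.

(v) The theorem does not extend to arbitrary convex bodies. For $f=\|\cdot\|^2+\|\cdot\|^4$, both projections onto the unit ball are the radial retraction.

## 5 The von Neumann entropy

Let $X$ be the space of Hermitian $n\times n$ matrices, $n\geq2$, with $\langle a,b\rangle=\operatorname{tr}(ab)$. On the positive semidefinite cone, let
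$$\boxed{f(x)=\operatorname{tr}(x\ln x-x).}$$
Then $f^*(a)=\operatorname{tr}e^a$, conditions **B1**–**B3** hold, and $f'(x)=\ln x$ is analytic on $U$. The operator $W_x:=f''(x)^{-1}$ is the derivative of $\exp$ at $\ln x$. In an eigenbasis of $x$, it multiplies the $(j,k)$ entry by the logarithmic mean $(x_j-x_k)/(\ln x_j-\ln x_k)$, read as $x_j$ if $x_j=x_k$.

The distance $D_f$ is jointly convex [15]. Forward projections are therefore unique: a segment of minimizers would, by analyticity, make $D_f(x,\cdot)$ constant on the intersection of a line with $U$, contrary to Fact 2.3(ii). Moreover, $S$ is two-sided exactly when
$$\exp\big(\ln y+N_S(y)\big)=U\cap\big(y+W_yN_S(y)\big)\qquad\forall y\in S\cap U.\tag{7}$$

**Theorem 5.1.** Let $S$ be a compact convex set of positive semidefinite matrices that meets $U$. Then $S$ is two-sided if and only if it is a singleton, or it consists of all Hermitian matrices whose vector of eigenvalues lies in some permutation-invariant generalized polymatroid $Q\subseteq\mathbb R^n_+$.

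*Proof.* Singletons are trivially two-sided. Suppose that $S$ is two-sided and not a singleton. Let $X_0$ be its direction space, and put $L:=X_0^\perp$.

`Claim 1`: $L\subseteq\mathbb RI$.

For $y\in U\cap\operatorname{ri}S$, equation (7) says that $\exp(\ln y+L)$ is an open subset of an affine subspace. These sets cover a nonempty open subset of $U$, because $f''(y)X_0\oplus L=X$. At a point $x$ of such a set, the tangent space is $W_xL$. So for $a\in L$, $w\in X_0$ and $v=W_xa$, the function $r\mapsto u_w(x+rv)$ is constant near $0$. Consequently,
$$\partial_w\langle a,W_xa\rangle=-f'''(x)[w,v,v]=0.$$
By analyticity, this holds for all $x\in U$. In an eigenbasis of $w$, we have
$$\langle a,W_{I+rw}\,a\rangle=\sum_{j,k}|a_{jk}|^2\Big(1+\frac r2(w_j+w_k)-\frac{r^2}{12}(w_j-w_k)^2\Big)+O(r^3).$$
As the left side is constant, $\operatorname{tr}(wa^2)=0$ and $[a,w]=0$ for all $a\in L$ and $w\in X_0$.

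Suppose some $a\in L$ is not scalar, and take $0\ne w\in X_0$. Then $w$ is not scalar either, since $\operatorname{tr}(wa^2)=0$. In a common eigenbasis there are indices $j,k$ with $a_j\neq a_k$ and $w_j\ne w_k$. Every matrix in $L$ commutes with $w$, and every matrix in $X_0$ commutes with $a$. So the $(j,k)$ entry vanishes on $L+X_0=X$, which is absurd.

`Claim 2`: If $y\in S\cap U$ and $a\in N_S(y)$, then $[y,a]=0$.

First let $N_S(y)=L+\mathbb R_+a$, and suppose $[y,a]\neq0$. Put $p=\ln y$ and $v=W_ya$. Since $W_yI=y$, equation (7) and `Claim 1` give $e^{p+ra}=\alpha(r)y+\beta(r)v$ for $r>0$. Differentiating $[e^{p+ra},p+ra]=0$ at $r=0$ gives $[v,p]=-[y,a]$. The same commutation relation therefore reads
$$(r\alpha-\beta)[y,a]+r\beta\,[v,a]=0.$$
Taking the real inner product with $[y,a]$ yields $r\alpha=\beta(1-\gamma r)$ for a constant $\gamma$. Hence $e^{p+ra}$ is a scalar multiple of $(1-\gamma r)y+rv$, and $(\operatorname{tr}e^{p+ra})^n/\det e^{p+ra}$ is a rational function of $r$. But this quotient is bounded below by a positive multiple of $\exp\big(r(n\lambda_{\max}(a)-\operatorname{tr}a)\big)$. It grows exponentially because $a$ is not scalar, a contradiction.

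For the general case, fix $z\in\operatorname{ri}S$ and let $g$ be the gauge of $S-z$ on $X_0$. At a relative boundary point, $N_S(y)=L+\mathbb R_+\partial g(y-z)$. By [17, Theorem 25.6] and homogeneity, $\partial g(y-z)$ is the closed convex hull of limits of gradients $g'(y_\nu-z)$ at relative boundary points $y_\nu\to y$. Eventually $y_\nu\in U$, and then $g'(y_\nu-z)$ commutes with $y_\nu$ by the first part. The claim follows at such $y$. On $\operatorname{ri}S$ it follows from `Claim 1`.

`Claim 3`: $S$ is unitarily invariant.

Let $K$ be skew-Hermitian, $y\in S\cap U$ and $y_r=e^{rK}ye^{-rK}$. Let $z_r$ be the orthogonal projection of $y_r$ onto $S$, and put $b=y_r-z_r\in N_S(z_r)$. For small $r$ we have $z_r\in U$, so `Claim 2` gives
$$\tfrac{d}{dr}\,\tfrac12\operatorname{dist}^2(y_r,S)=\langle b,[K,b]\rangle+\langle b,[K,z_r]\rangle=0.$$
Thus $y_r\in S$ for small $r$. The set $\{r:y_r\in S\}$ is therefore open and closed. Finally, $S\cap U$ is dense in $S$.

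`Claim 4`: A unitarily invariant set $S$ as in the theorem is two-sided if and only if $Q:=\{\lambda:\operatorname{diag}\lambda\in S\}$ is two-sided for the entropy.

Both projections are unique and commute with unitary conjugation, so it suffices to compare them at diagonal matrices. The projections of a diagonal matrix are fixed by all diagonal unitaries. They are therefore diagonal, and equal to the entropy projections onto $Q$.

Together with Proposition 3.3(i), `Claim 4` proves the "if" part of the theorem. The remaining step is commutative, and is in the spirit of the converse results in [12, 14, 18].

`Claim 5`: $Q$ is a generalized polymatroid.

Let $y\in Q$ be strictly positive and $N=N_Q(y)$. With operations taken coordinatewise, two-sidedness says that $\ln z\in N\Leftrightarrow z-1\in N$ for $z>0$. So $a\in N$ implies $s^{-1}\ln(1-\eta+\eta e^{sa})\in N$ for $s>0$ and $0<\eta<1$. Fix $\tau>0$, take $\eta=e^{-s\tau}$ or $\eta=1-e^{-s\tau}$, and let $s\to\infty$. This shows that $N$ contains $b=\max(a-\tau,0)$ and $d=\max(a,-\tau)$. Hence it contains
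$$\lim_{r\to\infty}\frac{\ln(1+rb)}{\ln r}=\mathbf 1_{\{a>\tau\}},\qquad\lim_{r\uparrow1/\tau}\frac{\ln(1+rd)}{|\ln(1-r\tau)|}=-\mathbf 1_{\{a\le-\tau\}}.$$

Let $Q_\delta=Q\cap\{x\ge\delta\}$ with $\delta>0$ small. Its normal cone at $y$ is $N+\operatorname{cone}\{-e_j:y_j=\delta\}$. This cone is also closed under passing to the two displayed vectors, because lowering some coordinates of $a$ can only lower the same coordinates of these vectors. Every $a\in\mathbb R^n$ is normal to $Q_\delta$ at some point. So the support function $h_\delta$ of $Q_\delta$ satisfies
$$h_\delta(a)=\int_0^\infty\Big(h_\delta(\mathbf 1_{\{a>\tau\}})+h_\delta(-\mathbf 1_{\{a\le-\tau\}})\Big)\,d\tau .$$
Thus $h_\delta$ is linear on each chamber cut out by the hyperplanes $a_i=0$ and $a_i=a_j$. Letting $\delta\downarrow0$ gives the same property for the support function of $Q$. Hence $Q$ is a polytope, and the normal cone of each edge lies in one of these hyperplanes. Each edge is therefore parallel to some $e_i$ or $e_i-e_j$. Permutation invariance follows from `Claim 3`. ☐

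**Remark 5.2.** Prescribing a strictly positive marginal of a joint probability distribution gives a two-sided set, and this is the property used in [10, 11]. By Theorem 5.1, the quantum analogue fails. If both subsystems have dimension at least two, the states with a prescribed positive definite partial trace form neither a singleton nor a unitarily invariant set.
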